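\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Conditional lower bounds for computing pseudo-observations in the context of interval-censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For interval-censored data, fast formulas approximate the jackknife pseudo-observations of a fixed parametric model at the price of a single fit. We study whether any algorithm can do the same, on every sample, for the Turnbull estimator or for the piecewise-constant hazard model with many cuts. We construct samples whose pseudo-observations, for the survival function or the Restricted Mean Survival Time (RMST), evaluate prescribed Boolean formulas. Worst-case lower bounds follow under the hypothesis that satisfiability of formulas of small linear depth cannot be decided exponentially faster than by exhaustive search. Computing the $n$ pseudo-observations with error at most $1$ then requires time $n^{2-o(1)}$. Since one fit takes time $n^{1+o(1)}$, refitting $n$ times is essentially optimal. Under the same hypothesis, with at most $n^{\gamma}$ cuts and $1/3<\gamma\leq 1$, even an error of $n^{1-\gamma}$ requires time $n^{\min(3\gamma,1+\gamma)-o(1)}$. With no restriction on the cuts, computing a pseudo-regression coefficient for the survival function with error $n^{-1/2}$ requires time $n^{3/2-o(1)}$. The bounds hold for samples whose estimator is interior with an invertible information matrix.
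\end{abstract}

\section{Introduction}

Regression models for a survival probability or for the Restricted Mean Survival Time (RMST) cannot be fitted directly to censored data, because the response is not observed. The method of~\cite{AKR} replaces each response by a jackknife pseudo-observation. Its theory under right-censoring was developed in~\cite{GGS} and~\cite{OPP}. For interval-censored data, pseudo-observations were built from nonparametric estimators in~\cite{HAT} and from spline or Weibull estimators in~\cite{Sab}. These estimators have no closed form, so the jackknife calls for $n$ numerical optimisations, where $n$ is the sample size.

In~\cite{Bou}, Bouaziz showed that these optimisations can be avoided in a regular parametric model. Up to an $o_{\mathbb P}(1)$ term, the pseudo-observations are explicit functions of the full-sample estimator, the score and the Hessian matrix. Related formulas were studied in~\cite{PAO} for right-censored and left-truncated data. Finite-sample guarantees for approximations of this type were obtained in~\cite{Gio} and~\cite{WKM} under smoothness and curvature conditions.

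A second finding of~\cite{Bou} is that parametric pseudo-observations are in general biased for regression. This leads to the recommendation of flexible models, such as the piecewise-constant hazard (pch) model with enough cuts. When every observed endpoint is a cut, this model yields the Turnbull estimator~\cite{Tur}. It is therefore natural to ask how many cuts can be used before the pseudo-observations become more expensive than the estimator itself. The question concerns all algorithms, including higher-order expansions, warm starts and methods that share work between the $n$ fits.

We know of no earlier lower bound for this problem. In~\cite{BIS}, conditional quadratic lower bounds were proved for several problems of empirical risk minimisation, but there a single fit is already expensive. The closest result appears to be in~\cite{MNSUW}. It relates triangle detection to the highly accurate computation of all effective resistances of a graph, which are the leverages of a least squares problem.

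In this paper, we construct interval-censored samples in which the deletion of one observation triggers the evaluation of a long list of Boolean formulas. The answer changes the pseudo-observation by an amount that can be a power of $n$. The construction is unconditional. Under a hypothesis on formula satisfiability, it implies that no algorithm improves on $n$ separate fits by a power of $n$ in the worst case, even if errors of order one are accepted. It also rules out almost linear time as soon as $n^{1/3+\varepsilon}$ cuts are allowed. These statements are about algorithms that must be accurate on every sample. They do not contradict the results of~\cite{Bou}, which concern random samples from a fixed model.

Several ideas are borrowed. Splitting the variables of a formula into groups is due to~\cite{Wil}, and the use of general formulas as a basis for quadratic lower bounds is due to~\cite{AHVW}. The analogy between convex programs and networks of resistors and diodes goes back to~\cite{Den}. Geometrically decreasing weights were used in~\cite{GSS} to simulate monotone circuits by flows. The difficulty here is that all the constraints come from a single ordering of the time axis, all the weights count observations, and the whole computation has to be driven by one deletion.

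The next section introduces the estimators and the hypotheses. Section~\ref{sec:CS} treats current status data, for which the exact jackknife of a survival probability is fast. General interval-censored data are studied in Section~\ref{sec:IC}, with the upper bound in Section~\ref{sec:upper}, the construction in Section~\ref{sec:constr} and the lower bounds in Section~\ref{sec:lower}. All proofs are in the Appendix.

\section{Backgrounds on pseudo-observations and running times}\label{sec:back}

The data are $n$ intervals $X_i=(L_i,R_i]$ with $0\leq L_i<R_i\leq\infty$. Let $0=c_0<c_1<\cdots<c_K=\infty$ be their distinct endpoints, together with $0$ and $\infty$. We call them the cuts, and we call $(c_{k-1},c_k]$ the $k^{\text{th}}$ cell. For a probability vector $p$ on the cells, let $\pi_i$ be the mass of $X_i$. The log-likelihood is $\sum_i\log\pi_i$. By~\cite{GG}, $p$ maximises it if and only if
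\begin{equation}\label{eq:KKT}
\sum_{i:\,(c_{k-1},c_k]\subset X_i}\frac1{\pi_i}\leq n\quad\text{for all }k,\quad\text{with equality whenever }p_k>0.
\end{equation}
The maximiser is unique (see Section~\ref{app:upper}) and gives $\hat S(c_k)=\sum_{j>k}p_j$. Extending $\hat S$ as a right-continuous step function gives the Turnbull estimator. Interpolating $\log\hat S$ linearly gives the maximum likelihood estimator in the pch model with these cuts and hazard levels $\alpha_k\in[0,\infty]$. The last level does not enter the likelihood and is ignored. Our results apply to both versions.

Let $\hat\theta$ be either $\hat S(t)$, for a given finite cut $t$, or the RMST $\int_0^\tau\hat S(t)dt$, with the unit of time chosen so that $\tau=1$. The $l^{\text{th}}$ pseudo-observation is
\[
\hat\theta_{(l)}=n\hat\theta-(n-1)\hat\theta^{(-l)},
\]
where $\hat\theta^{(-l)}$ is computed without $X_l$. If a deletion makes adjacent cells indistinguishable, their mass is given to the rightmost one. This convention plays no role in the lower bounds. We call a sample \emph{regular} if $0<\hat\alpha_k<\infty$ for all $k<K$ and the observed information $\hat I$ per observation is positive definite. For a regular sample, the approximation in~\cite[Proposition 2]{Bou} is
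\begin{equation}\label{eq:fast}
\hat\theta+\nabla\theta(\hat\alpha)^{\top}\hat I^{-1}\nabla\log\pi_l(\hat\alpha).
\end{equation}

Running times refer to a random access machine, and the endpoints are rational numbers with $O(\log n)$ bits. Algorithms may be randomised, each output having the required accuracy with probability at least $2/3$. Taking medians over $O(\log n)$ runs makes all outputs accurate simultaneously with high probability. The lower bounds use one of the following hypotheses.
\begin{itemize}
\item[(i)] For every $\delta>0$, no algorithm decides in time $O(2^{(1-\delta)v})$ the satisfiability of formulas of depth at most $\delta v$ built from $v$ variables and their negations with binary $\wedge$ and $\vee$ gates.
\item[(ii)] For every $\delta>0$, no algorithm decides in time $O(H^{2-\delta})$ whether two lists of $H$ vectors in $\{0,1\}^d$, with $d\leq H^\delta$, contain an orthogonal pair with one vector from each list.
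\end{itemize}
Hypothesis (i) is implied by the hypothesis called NC-SETH in~\cite{AHVW}. As explained there, a deterministic algorithm violating (i) would show that the class $\mathsf E^{\mathsf{NP}}$ has no formulas of size $2^{o(v)}$. Hypothesis (ii) is the orthogonal vectors conjecture in moderate dimension. We do not assume the exponential time hypothesis or its strong form for conjunctive normal forms, whose refutation has been announced in~\cite{OAI}. To our knowledge, (i) and (ii) remain open; see~\cite{FO} for a recent discussion of such hypotheses.

\section{Pseudo-observations for current status data}\label{sec:CS}

We first consider subjects who are examined only once, so that $L_i=0$ or $R_i=\infty$ for each $i$.

\begin{proposition}\label{prop:CS}
For current status data and a given cut $t$, the $n$ pseudo-observations of $\hat S(t)$ can be computed exactly in $O(n\log n)$ arithmetic operations.
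\end{proposition}

The proof is a short convex hull argument, similar in spirit to the one used in~\cite{VPF} to insert a point in an isotonic regression. The proposition shows that a large number of parameters and the presence of order constraints do not by themselves make the jackknife expensive. The lower bounds below rely on intervals with two informative endpoints.

\section{Pseudo-observations for interval-censored data}\label{sec:IC}

\subsection{The cost of refitting}\label{sec:upper}

Let $M\leq\min(n,K^2)$ be the number of distinct intervals in the sample.

\begin{proposition}\label{prop:upper}
For every fixed $a>0$, $\hat\theta$ can be computed with error at most $n^{-a}$ in time $n^{1+o(1)}$. All the pseudo-observations can be computed with error at most $n^{-a}$ in time $(n+M^2)n^{o(1)}$.
\end{proposition}

This is an application of the flow algorithms of~\cite{CKL} and~\cite{BCK}, because the dual of the likelihood problem (see~\cite{Lin}) is a flow problem with convex costs. The second bound is obtained by refitting once for each distinct interval. It is at most $n^{2+o(1)}$, and it is almost linear when $K\leq n^{1/4}$.

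\subsection{Samples whose pseudo-observations evaluate formulas}\label{sec:constr}

Let $H\geq2$ and let $D$ divide $H$. We are given vectors $a_1,\ldots,a_H,b_1,\ldots,b_H\in\{0,1\}^d$ and formulas $\varphi_1,\ldots,\varphi_H$ in $2d$ variables. The formulas have binary $\wedge$ and $\vee$ gates, no negations, and depth at most $h$. A pair $(i,j)\in\{1,\ldots,H\}^2$ is \emph{admissible} if $\lceil i/D\rceil=\lceil j/D\rceil$. For each of the $HD$ admissible pairs, set
\[
\Phi(i,j)=\varphi_1(a_i,b_j)\vee\cdots\vee\varphi_H(a_i,b_j).
\]
Computing all these values directly takes $H^2D$ evaluations of a formula. The next proposition obtains them from a sample with roughly $HD$ observations and $H$ cuts.

\begin{proposition}\label{prop:constr}
There is an absolute constant $C_0$ with the following property. Set
\[
B=\big(d\,2^{h+\sqrt{\log_2H}}\big)^{C_0}.
\]
For every $n\geq BHD$ one can construct, in time $n^{1+o(1)}$, a sample of size $n$, an index $l(i,j)$ for each admissible pair, cuts $t'<t<t''$, and numbers $\nu\in(0,1)$ and $\Gamma\geq n/(BH)$, such that the following statements hold.
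\begin{itemize}
\item[(a)] The sample is regular, $K\leq BH$, and the indices $l(i,j)$ are distinct.
\item[(b)] For $l=l(i,j)$, and for $\hat\theta$ equal to $\hat S(t)$ or to the RMST,
\[
|\hat\theta_{(l)}|\leq\Gamma\ \text{ if }\Phi(i,j)=0,\qquad \hat\theta_{(l)}\geq4\Gamma\ \text{ if }\Phi(i,j)=1.
\]
\item[(c)] For $l=l(i,j)$, the contrast $\hat S_{(l)}(t)-(1-\nu)\hat S_{(l)}(t')-\nu\hat S_{(l)}(t'')$ is exactly $0$ if $\Phi(i,j)=0$ and is at least $4\Gamma$ if $\Phi(i,j)=1$. The same contrast of the approximations~\eqref{eq:fast} is $0$ in both cases.
\end{itemize}
\end{proposition}

The construction has a mechanical interpretation. The values $1-\hat S(c_k)$ are points on a line which cannot cross, and each observation is a compressed spring between two of them. Deleting an observation releases a spring, and its two ends move towards each other. A point attached to two moving points follows their average. It can therefore be placed so that it reaches its neighbour only when both have moved, which gives an $\wedge$ gate. A chain of points that can be pushed at several places gives an $\vee$ gate. Each gate is halted by an almost immobile point, so that errors do not accumulate.

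Part (c) shows why formula~\eqref{eq:fast} misses the answer. The computation takes place through hazard levels that are positive in the full sample and vanish after a deletion. The proof shows that an infinitesimal jackknife of any order gives the same zero contrast.

\subsection{Lower bounds on the computation time}\label{sec:lower}

The following proposition is our main result.

\begin{proposition}\label{prop:lower}
Assume Hypothesis (i). Let $1/3<\gamma\leq1$ and $\varepsilon>0$. No algorithm computes the $n$ pseudo-observations with error at most $n^{1-\gamma}$, on all regular samples with $K\leq n^\gamma$, in time
\[
O\big(n^{\min(3\gamma,\,1+\gamma)-\varepsilon}\big).
\]
This holds for the survival function and for the RMST. For $\gamma=1$, Hypothesis (i) can be replaced by Hypothesis (ii).
\end{proposition}

For $\gamma=1$ the bound matches Proposition~\ref{prop:upper}. Under either hypothesis, the worst-case exponent of the problem is thus exactly $2$, for every accuracy between $n^{-a}$ and $1$, while the exponent of a single fit is $1$. Under (i), letting $\gamma$ tend to $1$ extends this to errors of size $n^{o(1)}$. Taking $\gamma$ close to $1/3$ shows that an almost linear algorithm cannot even guarantee an error of $n^{2/3-\varepsilon}$.

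In practice the pseudo-observations are an intermediate step, and one could hope to obtain the regression coefficients without computing them. Consider the simplest model, with one binary covariate $Z_l$ and the identity link, fitted by least squares. The estimated intercept $\hat\beta_0(t)$ is the mean of the $\hat S_{(l)}(t)$ over the subjects with $Z_l=0$.

\begin{proposition}\label{prop:reg}
Assume Hypothesis (i) or (ii). Let $0<a\leq1$ and $\varepsilon>0$. No algorithm computes $\hat\beta_0(t)$ with error at most $n^{-a}$, for all regular samples, binary covariates and cuts $t$, in time $O(n^{1+a-\varepsilon})$.
\end{proposition}

In particular, under either hypothesis, a guaranteed numerical error of $n^{-1/2}$ on this single number costs $n^{3/2-o(1)}$. For $a=1$ the bound again matches Proposition~\ref{prop:upper}.

\section{Conclusion}

In a fixed regular parametric model, the pseudo-observations can be approximated at the cost of one fit~\cite{Bou}. Under Hypothesis (i), no algorithm achieves this on all regular samples for the Turnbull estimator or for the pch model with $n^{1/3+\varepsilon}$ cuts. Without a restriction on the cuts, repeating the fit $n$ times is then optimal up to a factor $n^{o(1)}$. An accuracy guarantee for a fast method must therefore use more than an interior estimate and an invertible information matrix.

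Our samples are finely tuned and the constants are large, so the results say nothing about the cost for typical samples from a fixed distribution. That question remains open. We also do not know the exact exponent when $K=n^\gamma$ with $1/4<\gamma<1$. In particular, our bounds only place the end of the almost linear regime between $n^{1/4}$ and $n^{1/3}$ cuts.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:CS}}

For $0\leq j<K$, let $\Pi_j$ be the point whose coordinates are the number of subjects examined by time $c_j$ and the number of events among them. If $t=c_r$, the usual isotonic formula~\cite{GW} reads
\[
1-\hat S(t)=\min_{j\geq r}\max_{i<r}\operatorname{slope}(\Pi_i,\Pi_j)=\max_{i<r}\min_{j\geq r}\operatorname{slope}(\Pi_i,\Pi_j).
\]
Deleting a subject examined at $c_k$ with status $\Delta\in\{0,1\}$ subtracts $(1,\Delta)$ from $\Pi_j$ for all $j\geq k$. Set $\psi(\Pi)=\max_{i<r}\operatorname{slope}(\Pi_i,\Pi)$. For $k>r$ we obtain
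\[
1-\hat S^{(-l)}(t)=\min\Big\{\min_{r\leq j<k}\psi(\Pi_j),\ \min_{j\geq k}\psi\big(\Pi_j-(1,\Delta)\big)\Big\}.
\]
Each of the $O(n)$ values of $\psi$ is found by binary search on the lower convex hull of $\Pi_0,\ldots,\Pi_{r-1}$. Running minima then give all these estimates. For $k<r$ we equivalently add $(1,\Delta)$ to the points with $i<k$ and use the max-min formula in the same way. The case $k=r$ needs at most two isotonic fits. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We use~\cite[Theorem 1.1]{BCK}. In a graph with $E$ arcs, integer demands and capacities bounded by $U$ and integer costs bounded by $C$, an exact minimum-cost flow, which may be taken integral, is computed deterministically in time $E^{1+o(1)}\log U\log C$.

Group the observations into distinct intervals $e$ with multiplicities $w_e$. Their fitted masses $\pi_e$ are unique by strict concavity, and they determine $\hat S$ at the cuts recursively. Indeed, if $c_k$ is the right end of $e$ then $\hat S(c_k)=\hat S(L_e)-\pi_e$. If $c_k$ is only a left end, the sum in~\eqref{eq:KKT} is strictly smaller for cell $k$ than for cell $k+1$, so $p_k=0$.

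Form a graph on the cuts, with an arc from $L_e$ to $R_e$ for each $e$ and a free arc from $c_{k-1}$ to $c_k$ for each $k$. Consider flows $f$ of value $n$ from $c_0$ to $c_K$ with $1\leq f_e\leq n$, and the cost $\Psi(f)=-\sum_ew_e\log f_e$. By~\eqref{eq:KKT}, $f_e^*=w_e/\pi_e$ extends to such a flow. Every feasible flow satisfies $\sum_ef_e\pi_e\leq n$, since at most $n$ units cross each cell. With $r_e=f_e/f_e^*$, this gives
\begin{equation}\label{eq:gap}
\Psi(f)-\Psi(f^*)\geq\sum_ew_e(r_e-1-\log r_e).
\end{equation}

Let $\xi=n^{-b}$ for a large fixed integer $b$, and start from the feasible flow $f_e=w_e$. Given a flow $f$ with values in $\xi\mathbb Z$, replace each $-w_e\log$ by its linear interpolation at $1$, $n$, $f_e$ and the points $f_e\pm2^j\xi$, $j\geq0$, that lie in $[1,n]$. The resulting cost $\tilde\Psi$ is at least $\Psi$.

If $|f_e^*-f_e|\geq\xi$, the midpoint of $f_e$ and $f_e^*$ is bracketed by interpolation points lying between $f_e$ and $f_e^*$, where the function is below its chord. Otherwise we use the Lipschitz constant $n$. Hence
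\[
\tilde\Psi\big((f+f^*)/2\big)\leq\big(\Psi(f)+\Psi(f^*)\big)/2+O(Mn\xi).
\]
Round the slopes to multiples of $\xi$, which changes $\tilde\Psi$ by $O(Mn\xi)$. After scaling, its minimisation is an integer minimum-cost flow problem with one arc per linear piece, that is with $O(M\log n)$ arcs. Its solution halves $\Psi(f)-\Psi(f^*)$ up to $O(Mn\xi)$.

The initial gap is at most $n\log n$, so $O(\log n)$ iterations reduce it to $O(Mn\xi)$. By~\eqref{eq:gap}, the numbers $w_e/f_e$ then approximate the $\pi_e$, and hence $\hat S$ at the cuts, to any prescribed negative power of $n$. The same holds for the RMST. For the pch interpolation, note that a positive value of $\hat S(c_k)$ is at least some $\pi_e\geq1/n$, so that zero values are recognised exactly.

After sorting, one fit costs $Mn^{o(1)}$, and the jackknife needs $M+1$ fits. \qed

\subsection{Proof of Proposition~\ref{prop:constr}}

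Throughout, $A$ is a sufficiently large absolute integer constant. The constants implied by $O(\cdot)$ and $\asymp$ depend neither on $A$ nor on the input.

\paragraph{Step 1: the gates.}
Set $G=2^hH$, $q=2^{\lceil\sqrt{\log_2H}\rceil}$ and $\rho=h+2+\log_2q$. We arrange gates in levels $0,\ldots,\rho$. A \emph{scenario} is either an admissible pair or the empty scenario.

Level $0$ consists of gates $U_1,\ldots,U_H,V_1,\ldots,V_H$. In scenario $(i,j)$ exactly $U_i$ and $V_j$ are on, and in the empty scenario none is. A gate of level $r\geq1$ has a list of \emph{terms}, and it is on when at least one of them is true. A term is a pair of gates of level $r-1$, called its sources. With one exception described below, it is true when both sources are on.
\begin{itemize}
\item Level $1$ consists of $P_0,\ldots,P_d,Q_1,\ldots,Q_d$. The gate $P_0$ has all the terms $(U_i,U_i)$. For $f\geq1$, $P_f$ has the terms $(U_i,U_i)$ with $a_{i,f}=1$, and $Q_f$ has the terms $(V_j,V_j)$ with $b_{j,f}=0$.
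\item Pad each formula to a complete binary tree of depth $h$, by replacing leaves $z$ with $z\wedge z$. Level $2$ consists of the $G$ leaves. A leaf reading coordinate $f$ of $a_i$ has the single term $(P_0,P_f)$. A leaf reading coordinate $f$ of $b_j$ has the single \emph{exceptional} term $(P_0,Q_f)$, which is true when $P_0$ is on and $Q_f$ is off.
\item Levels $3,\ldots,h+2$ contain the gates of the formulas. An $\wedge$ gate has one term. An $\vee$ gate has two terms, each with a repeated source.
\item The remaining levels form a tree of $\vee$ gates, with at most $q$ terms each, which combines the $H$ formulas into a single root.
\end{itemize}
Each level $r\geq2$ has at most $G$ gates and $G$ terms, and each of its gates is a source of at most one term. In the empty scenario all gates are off. In scenario $(i,j)$ the root is on if and only if $\Phi(i,j)=1$. The gates $V_j$ and $Q_f$ are given the sign $-1$ and all others the sign $+1$.

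\paragraph{Step 2: chains and their positions.}
Define
\[
\ell_0=3A(d+1)D,\quad\sigma=15A(d+1)G+1,\quad J=3A(q+1),\quad\ell_1=J\sigma,\quad m=(\rho+3)\ell_1.
\]
For $2\leq r\leq\rho$ set $\omega_r=JA^{\rho-r}$ and $T_r=\omega_r/\ell_1$. Also set
\[
\omega_1=\omega_2\ell_0,\quad T_1=\omega_2,\quad T_0=A(d+1)\omega_2,\quad s_r=\frac1{A^{r+1}T_0}\quad(0\leq r\leq\rho),\quad\eta=\frac{s_\rho}A.
\]

A \emph{chain} of tension $T$ is an increasing sequence of points of $(0,m)$. Its edges are the intervals between consecutive points. An edge $e$ of length $|e|$ has weight $w_e=T|e|$, which will always be a positive integer. The two extreme points of a chain are \emph{anchors}, and its other points are \emph{free nodes}. The points $0$ and $m$ are also anchors.

Each gate of level $r$ receives a chain of tension $T_r$, called its \emph{rod}. The free nodes of the rod are one \emph{output} and one \emph{input} for each term.

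To place levels $0$ and $1$, let $z_\beta=2\ell_1+4\beta\ell_0$ and write $i=\beta D+i'+1$ with $0\leq i'<D$. The positions are
\[
\begin{array}{ll}
\text{input of $P_f$ for the term $(U_i,U_i)$, if present:}&z_\beta+3((d+1)i'+f)+2,\\
\text{output of $U_i$:}&z_\beta+\ell_0+3i'+1,\\
\text{output of $V_i$:}&z_\beta+2\ell_0+3i'+2,\\
\text{input of $Q_f$ for the term $(V_i,V_i)$, if present:}&z_\beta+3\ell_0+3((d+1)i'+f)+1,\\
\text{the $2d+1$ outputs of level $1$:}&z_{H/D}+1,\ z_{H/D}+4,\ \ldots,\ z_{H/D}+6d+1.
\end{array}
\]
A rod of level $0$ with output $y$ has anchors $3\lfloor y/3\rfloor\pm\ell_0$. The rods of level $1$ have anchors $\ell_1$ and $3\ell_1$.

For $r\geq2$, number the gates of level $r$ from $0$. Gate number $j$ has centre $z=(r+1)\ell_1+3j$, anchors $z\pm\ell_1$, output $z+\sigma$, and inputs $z+2\sigma,z+5\sigma,\ldots$. Its weights are integers because $T_r=A^{\rho-r}/\sigma$.

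All the inputs and outputs are distinct integers not divisible by $3$, since $\sigma\equiv1\pmod3$ and $3G<\sigma$. Those of level $r\geq1$ lie in $[(r+1)\ell_1,(r+1)\ell_1+\ell_1/A]$. We now add three kinds of objects.
\begin{itemize}
\item Each gate of level $r$ receives an anchor called its \emph{stop}, at distance $s_r$ from its output. It is on the right for sign $+1$ and on the left for sign $-1$.
\item Each term of a gate of level $r$ receives a free node called its \emph{pusher}, at distance $g$ from the corresponding input. It is on the left for sign $+1$ and on the right for sign $-1$. We take $g=3s_{r-1}/8$, except that $g=s_1/8$ for exceptional terms. The pusher $y'$ is joined to the output $y$ of each of the two sources by a \emph{wire}. This is the chain on the four equally spaced points $2y-y',y,y',2y'-y$, with weight $\omega_r$ on each edge. A repeated source gives two identical wires.
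\item For each admissible pair $(i,j)$, the outputs of $U_i$ and $V_j$ are joined by a wire of the same form with weight $1$. Its middle edge will be the observation $X_{l(i,j)}$.
\end{itemize}
The edges of wires attached to level $0$ have length $\ell_0(1+O(1/A))$, and those of the other wires have length $\ell_1(1+O(1/A))$. Every edge of a chain has length at least $1$.

The integers nearest to the two free nodes of a wire have different nonzero residues modulo $3$. All anchors other than the stops are therefore within $s_0$ of a multiple of $3$, and no anchor coincides with a free node. Coinciding anchors are identified. Let $0=y_0<\cdots<y_K=m$ be all the nodes. They are multiples of $s_\rho/8$.

We call \emph{contact} a pair formed by an input and its pusher, or by an output and its stop. Every free node belongs to exactly one contact, and the two nodes of a contact are consecutive. Two consecutive nodes that do not form a contact are either both anchors or at least $1/2$ apart.

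Since $g$ takes $O(\rho)$ values, we have $K=O(\rho m)$. We also need the total tension of the chains that cover a given point. The rods of levels $r\geq1$ and the wires between them contribute $O((\rho+d)\omega_2)$. The other chains have length $O(\ell_0)$, so those that cover the point come from $O(1)$ values of $\beta$. Each such value contributes $O(DT_0+Dd\omega_2+D^2/\ell_0)$. The total tension is thus at most a number $\Theta\geq1$ with $\Theta=O(\rho DT_0)$.

Set $\Gamma=ns_\rho/(10m)$. Each of $\rho$, $m/H$, $\Theta/D$ and $1/\eta$ is bounded by a fixed power of $d\,2^{h+\sqrt{\log_2H}}$. We can therefore choose $C_0$, depending only on $A$, such that $n\geq BHD$ implies
\begin{equation}\label{eq:size}
K\leq BH,\qquad\Gamma\geq n/(BH),\qquad n\geq Am\Theta/\eta.
\end{equation}

\paragraph{Step 3: the sample.}
Take $w_e$ copies of each edge $e$ of each chain. Let $\phi_e(y)$ be the fraction of $e$ lying to the left of $y$. For each anchor $y$, choose an integer $N(y)$ within $1$ of
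\begin{equation}\label{eq:ruler}
ny/m-\sum_ew_e\phi_e(y),
\end{equation}
with the exact value at $0$ and at $m$. For consecutive anchors $y<y'$, add $N(y')-N(y)$ copies of $(y,y']$. The function~\eqref{eq:ruler} has slope at least $n/m-\Theta\geq A^2/(2s_\rho)$, and $y'-y\geq s_\rho/8$. Each of these multiplicities is therefore positive, and the total number of observations is $n$. The integers $N(y)$ are obtained by one sweep with $O(\log n)$-bit arithmetic, so the construction takes time $n^{1+o(1)}$.

Let $y_o$ be the output of the root, so that $y_{o+1}$ is its stop. We turn the nodes into times by setting $c_k=kn^{-3}$ for $k\leq o$, $c_k=k-o$ for $o<k<K$, and $c_K=\infty$. We take $t=c_o$, and we let $t'$ and $t''$ correspond to the two ends of the rod of the root.

In scenario $(i,j)$ the observation $X_{l(i,j)}$ is deleted, and in the empty scenario nothing is. Fix a scenario and let $n'\in\{n-1,n\}$ be the remaining sample size. We look for the estimator in the form
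\[
\hat S(c_k)=1-x_k/m,\qquad x_k=y_k+u_k.
\]

\paragraph{Step 4: a quadratic problem.}
Suppose that we are given
\begin{itemize}
\item values $u_k\in[-\eta,\eta]$ at the anchors;
\item a coefficient $C_e=(1+O(1/A))w_e/|e|^2$ for each edge of a chain;
\item in scenario $(i,j)$, a number $F\asymp1/\ell_0$.
\end{itemize}
Set $F_k=F$ at the output of $U_i$, $F_k=-F$ at the output of $V_j$, and $F_k=0$ elsewhere. In the empty scenario all the $F_k$ are $0$. Consider the minimisation, over the values at the free nodes, of
\begin{equation}\label{eq:QP}
\frac12\sum_{e=(y_k,y_{k'}]}C_e(u_{k'}-u_k)^2-\sum_kF_ku_k,\quad\text{subject to }x_{k-1}\leq x_k\text{ at each contact.}
\end{equation}
The sum is over the edges of the chains. It is positive definite in the free values, because every free node is connected to an anchor. There is thus a unique minimiser. Each contact has a Lagrange multiplier $\lambda\geq0$, which is zero unless $x_{k-1}=x_k$. At a free node $k$,
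\begin{equation}\label{eq:force}
\sum_{e\text{ joining $k$ to some }k'}C_e(u_k-u_{k'})=F_k\pm\lambda,
\end{equation}
with the sign $+$ if $k$ is the right node of its contact and $-$ if it is the left one.

\begin{lemma}\label{lem}
The minimiser of~\eqref{eq:QP} satisfies $|u_k|\leq2s_0$ for all $k$. At the output $k$ of a gate of level $r$ and sign $\pm1$, we have $u_k=\pm s_r+O(s_r/A)$ if the gate is on and $u_k=O(s_r/A)$ if it is off. If the gate is off, the inequality is strict at each of its contacts.
\end{lemma}

\begin{proof}
We treat gates of sign $+1$, the other case being symmetric. Set $\kappa_0=T_0/\ell_0$ and $\kappa_r=T_r/\ell_1$ for $r\geq1$. The weights were chosen so that the following three facts hold.

First, the four edges at a pusher of level $r$ have coefficients $(1+O(1/A))\kappa_r'$ with $\kappa_r'\geq\kappa_r$. Here $\kappa_1'=\omega_2/\ell_0$, and $\kappa_r'=\kappa_r$ for $r\geq2$.

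Second, the edges of wires at an output of level $r$ have total coefficient $O(\kappa_r/A)$. Indeed, this total is $O((d+1)\kappa_1'+D/\ell_0^2)$ for $r=0$, $O(G\kappa_2)$ for $r=1$, $O(\kappa_{r+1})$ for $2\leq r<\rho$, and $0$ for the root.

Third, the Green function of a rod of level $r$ with fixed ends is $\asymp1/\kappa_r$ at every pair of its free nodes. Indeed, for $k\leq k'$ it is the sum of the $1/C_e$ to the left of $k$, times their sum to the right of $k'$, divided by their sum over the rod. Each of these three sums is $\asymp1/\kappa_r$.

\emph{A preliminary bound.} Let $\bar u\geq1$ be the smallest number such that $|u_k|\leq\bar us_r$ at every output of every level $r$. For a gate of level $r\geq1$, truncate the values at its inputs and pushers to $[-\bar us_{r-1},\bar us_{r-1}]$. All their other neighbours have values in this interval, so the objective does not increase. The constraints are preserved because $g>0$. By uniqueness, these values already lie in the interval.

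Now write~\eqref{eq:force} along a rod of level $r$, and move the wire terms at its output to the right-hand side. By the second fact their sum is $O(\kappa_r\bar us_r/A)$. Let $\Lambda\geq0$ be the sum of the multipliers at the inputs, or the value $F_k$ at the output if $r=0$. Let $\lambda^*\geq0$ be the multiplier of the stop. By the third fact, every free node $k$ of the rod satisfies
\begin{equation}\label{eq:rod}
u_k=(\zeta_k\Lambda-\zeta_k^*\lambda^*)/\kappa_r+O(\bar us_r/A),\qquad\zeta_k\asymp1,\quad\zeta_k^*\asymp1.
\end{equation}
At the output, the stop imposes $u_k\leq s_r+\eta$. If $\lambda^*>0$ then $u_k\geq s_r-\eta$, and otherwise~\eqref{eq:rod} gives $u_k\geq-O(\bar us_r/A)$. It follows that $\bar u\leq1+O(\bar u/A)$, so $\bar u\leq2$. This proves the first assertion.

By~\eqref{eq:force}, the value at an input is at least a weighted mean of the values at its two neighbours on the rod. It is therefore at least the minimum of the values at the output and at the two ends, so
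\begin{equation}\label{eq:input}
u_k\geq-2s_r\quad\text{at every input.}
\end{equation}

\emph{Induction on the level.} Let $r\geq1$ and assume the lemma for level $r-1$. Consider a term with pusher $k-1$, input $k$ and multiplier $\lambda$. Let $u'$ and $u''$ be the values at the outputs of its sources. By~\eqref{eq:force} and the first fact,
\begin{equation}\label{eq:pusher}
u_{k-1}=\frac{u'+u''}4+O(s_{r-1}/A)-\frac{(1+O(1/A))\lambda}{4\kappa_r'}.
\end{equation}
The constraint reads $u_{k-1}-g\leq u_k$. By the induction hypothesis and the choice of $g$, up to $O(s_{r-1}/A)$, the quantity $(u'+u'')/4-g$ equals $s_{r-1}/8$ for a true term and is at most $-s_{r-1}/8$ for a false one. This includes the exceptional terms. The two cases below also treat $r=0$, which starts the induction.

Suppose that the gate is off. If $r\geq1$, then~\eqref{eq:input}, \eqref{eq:pusher} and $s_{r-1}=As_r$ show that every pusher constraint is strict, so $\Lambda=0$. If $r=0$ then $\Lambda=0$ by definition. By~\eqref{eq:rod}, the value at the output is at most $O(s_r/A)<s_r-\eta$. The stop constraint is therefore strict, $\lambda^*=0$, and the value at the output is $O(s_r/A)$.

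Suppose that the gate is on, and assume that $\lambda^*=0$. If $r\geq1$, apply~\eqref{eq:pusher}, the constraint and~\eqref{eq:rod} to a true term. Since $\lambda\leq\Lambda$ and $\kappa_r'\geq\kappa_r$, we obtain $As_r=s_{r-1}=O(\Lambda/\kappa_r)$. If $r=0$, the same bound follows from $\Lambda\asymp1/\ell_0=A\kappa_0s_0$. For large $A$, \eqref{eq:rod} then makes the value at the output larger than $2s_r$, a contradiction. Hence $\lambda^*>0$ and this value is $s_r+O(\eta)$.

The implied constants in these two conclusions come only from~\eqref{eq:rod} and from $\eta\leq s_r/A$. They do not grow with $r$, so a single choice of $A$ works for all levels.
\end{proof}

\paragraph{Step 5: return to the likelihood.}
Let $\mathcal B$ be the set of vectors $u$ with $u_0=u_K=0$, $|u_k|\leq\eta$ at the anchors and $|u_k|\leq1/A$ at the free nodes. We define a map from $\mathcal B$ to itself. Given $u\in\mathcal B$, let $x=y+u$, and write $|e|_x=x_{k''}-x_{k'}$ for an interval $e=(y_{k'},y_{k''}]$.

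The new values at the free nodes are the minimiser of~\eqref{eq:QP}, with the anchor values of $u$ and with
\[
C_e=\frac{w_e}{|e|\,|e|_x},\qquad F=\frac1{|X_{l(i,j)}|_x}.
\]
These satisfy the conditions of Step 4, since $|e|\geq1$. By Lemma~\ref{lem}, the new values are bounded by $2s_0\leq1/A$.

The new values at the anchors are given by Turnbull's self-consistency equation. For $e=(y_{k'},y_{k''}]$, let $\phi_e(k;x)$ be $0$ if $k\leq k'$, $1$ if $k\geq k''$, and $(x_k-x_{k'})/|e|_x$ otherwise. The new value at an anchor $k$ is
\begin{equation}\label{eq:self}
\frac m{n'}\sum\phi_e(k;x)-y_k,
\end{equation}
where the sum runs over the $n'$ observations. The intervals between consecutive anchors contribute exactly $N(y_k)$ to this sum. The contribution of a chain of tension $T$ differs from its value at $x=y$ by $O(T)$, and only if the chain covers $y_k$. The deletion changes the sum by $O(1)$. By~\eqref{eq:ruler}, the sum is $ny_k/m+O(\Theta)$. Hence~\eqref{eq:self} is $O(m\Theta/n)$, which is at most $\eta$ in absolute value by~\eqref{eq:size}. It is $0$ for $k=0$ and $k=K$.

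The map is continuous, because the objective in~\eqref{eq:QP} is positive definite with continuous coefficients, and its feasible set is a continuously moving translate of a fixed polyhedron. By Brouwer's theorem, it has a fixed point $u$.

We show that this fixed point gives the estimator. The constraints of~\eqref{eq:QP} and the spacing of the nodes imply $x_{k-1}\leq x_k$ for all $k$, with strict inequality outside the contacts. Thus $p_k=(x_k-x_{k-1})/m$ is a probability vector giving positive mass to every observation. Let $W_k$ be the sum of $1/|e|_x$ over the remaining observations that contain the $k^{\text{th}}$ cell. On an edge $e=(y_{k'},y_{k''}]$ of a chain of tension $T$ we have the exact identity
\[
\frac{w_e}{|e|_x}=T-C_e(u_{k''}-u_{k'}).
\]
At a free node the tensions cancel along each chain, and the deletion contributes $F_k$. Equation~\eqref{eq:force} therefore becomes
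\[
W_k-W_{k+1}=\begin{cases}\lambda&\text{if $k$ is the left node of its contact,}\\-\lambda&\text{if $k$ is the right node of its contact.}\end{cases}
\]
Between two consecutive anchors, $W_k$ thus takes a common value $W$ on the cells that are not contacts. On a contact it takes the value $W-\lambda$, where $\lambda p_k=0$. Moreover, at every anchor $k$, the fixed point equation~\eqref{eq:self} gives
\[
\sum_{j\leq k}W_j(x_j-x_{j-1})=\sum\phi_e(k;x)=n'x_k/m.
\]
Subtracting these equalities at consecutive anchors yields $W=n'/m$. So $mW_k\leq n'$ for all $k$, with equality when $p_k>0$. This is~\eqref{eq:KKT}.

Even after the deletion, the observations form a connected graph on the nodes. Their fitted masses therefore determine $x$, and $p$ is the unique maximiser.

\paragraph{Step 6: the pseudo-observations.}
In the empty scenario all gates are off, so Lemma~\ref{lem} gives $p_k>0$ for every $k$. In the coordinates $x_1,\ldots,x_{K-1}$, minus the Hessian of the log-likelihood is the weighted Laplacian of a connected graph with $x_0$ and $x_K$ held fixed. It is positive definite. At a stationary point this property is preserved by the smooth change of coordinates to $\alpha$. Together with~\eqref{eq:size}, this proves (a).

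Let $l=l(i,j)$. Lemma~\ref{lem}, applied to the root in the empty scenario and in scenario $(i,j)$, gives
\[
\hat S(c_o)-\hat S^{(-l)}(c_o)=\frac{s_\rho}m\big(\Phi(i,j)+O(1/A)\big),
\]
while the corresponding difference at an anchor is $O(s_\rho/(Am))$. Since $\Gamma\geq A^2/10$ by~\eqref{eq:size}, we obtain
\[
\hat S_{(l)}(t)=10\Gamma\big(\Phi(i,j)+O(1/A)\big).
\]
We have $c_o\leq n^{-2}$ and $c_{o+1}=1$. For the step function, the RMST is thus $\hat S(c_o)+O(n^{-2})$ in each scenario, and its pseudo-observation has the same expansion. For the pch interpolation, note that $\hat S(c_o)-\hat S(c_{o+1})=O(s_\rho/m)$ and $\hat S(c_{o+1})\geq1/m$. The RMST is then
\[
\tfrac12\big(\hat S(c_o)+\hat S(c_{o+1})\big)+O(s_\rho^2/m+n^{-2}),
\]
and its pseudo-observation is $5\Gamma(\Phi(i,j)+O(1/A))$. This proves (b).

The free nodes of the rod of the root belong to no other chain. When the inequalities at its contacts are strict, the likelihood equations at these nodes say that $w_e/|e|_x$ is constant along the rod. The rod then keeps its proportions, so that with $\nu=(J+1)/(2J)$,
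\begin{equation}\label{eq:contrast}
\hat S(t)-(1-\nu)\hat S(t')-\nu\hat S(t'')=0.
\end{equation}
This applies whenever the root is off. When it is on, the left-hand side is $-(s_\rho/m)(1+O(1/A))$. This proves the first part of (c).

Finally, give $X_l$ a weight $w$ in the log-likelihood. For $w$ near $1$ the maximiser is interior and smooth in $w$, by (a) and the implicit function theorem. Hence~\eqref{eq:contrast} holds identically, and all its derivatives in $w$ vanish. Formula~\eqref{eq:fast} equals $\hat\theta+n\,\partial\hat\theta/\partial w$ at $w=1$, which proves the second part of (c). \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Set $\mu=\min(\gamma,1-\gamma)$ and $\chi=2\gamma+\mu=\min(3\gamma,1+\gamma)>1$. Suppose that an algorithm as in the statement exists. We may assume $\varepsilon<\chi-1$.

Take a formula with $v$ variables and depth at most $\delta v$, where $v$ is large and $\delta$ is chosen below. Set
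\[
H=2^{\lceil\gamma v/\chi\rceil},\qquad D=2^{\lceil\mu v/\chi\rceil},\qquad n=\big\lceil2^{v/(\chi-\varepsilon/2)}\big\rceil.
\]
Then $D$ divides $H$ and $H^2D\geq2^v$. After adding dummy variables, split the variables into three groups of sizes $\log_2H$, $\log_2D$ and $\log_2H$.

Let $a_i$ list the constants $0$ and $1$ and the values of the literals of the first group under its $i^{\text{th}}$ assignment. Let $b_j$ list the values of the literals of the second group under its assignment number $j\bmod D$. Pad these vectors to a common length $d=O(v)$. The formulas $\varphi_1,\ldots,\varphi_H$ are obtained by substituting each assignment of the third group. The initial formula is satisfiable if and only if $\Phi(i,j)=1$ for some admissible pair.

With $\vartheta=1-\varepsilon/(2\chi)$, we have $H=O(n^{\vartheta\gamma})$ and $HD=O(n^\vartheta)$. Also $B\leq2^{C_0\delta v+o(v)}$, which is $o(n^{(1-\vartheta)\gamma})$ if $\delta$ is small enough. Hence $BHD\leq n$ and $BH\leq n^\gamma$ for large $v$. Proposition~\ref{prop:constr} gives a regular sample with $K\leq n^\gamma$ and $\Gamma\geq n^{1-\gamma}$.

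By part (b), the output of the algorithm for $l(i,j)$ is at most $2\Gamma$ if $\Phi(i,j)=0$ and at least $3\Gamma$ otherwise. Satisfiability is thus decided in time
\[
n^{\chi-\varepsilon+o(1)}=2^{v(\chi-\varepsilon)/(\chi-\varepsilon/2)+o(v)},
\]
which contradicts (i) for small $\delta$.

For (ii) and $\gamma=1$, take $D=1$ and $n=\lceil H^{2/(2-\varepsilon/2)}\rceil$. Let $a_i$ be the complement of the $i^{\text{th}}$ vector of the first list, with an additional coordinate equal to $1$. The $b_j$ are not used. To each vector of the second list, associate a balanced conjunction of this additional coordinate and of the coordinates in its support. Then $\Phi(i,i)=1$ if and only if the $i^{\text{th}}$ vector has an orthogonal partner. Since $B\leq H^{2C_0\delta+o(1)}$, we have $BH\leq n$ for small $\delta$. The same argument finds an orthogonal pair in time $n^{2-\varepsilon+o(1)}$, which contradicts (ii). \qed

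\subsection{Proof of Proposition~\ref{prop:reg}}

We may assume $\varepsilon<a$. Use the encodings of the previous proof with $D=1$, taking $H=2^{\lceil v/2\rceil}$ in the case of a formula. In both cases $B\leq H^{2C_0\delta+o(1)}$. Set $n=\lceil H^{2/(1+a-\varepsilon/2)}\rceil$. For small $\delta$ and large $H$ we have $n\geq BH$ and
\[
\Gamma/H\geq n/(BH^2)>n^{-a}.
\]
In the sample of Proposition~\ref{prop:constr}, set $Z_l=0$ for the $H$ indices $l(i,i)$ and $Z_l=1$ for all others. By part (c), the number
\[
\hat\beta_0(t)-(1-\nu)\hat\beta_0(t')-\nu\hat\beta_0(t'')
\]
is $0$ if $\Phi$ vanishes identically, and is at least $4\Gamma/H$ otherwise. Running the assumed algorithm at the three times gives this number with error at most $2n^{-a}<2\Gamma/H$, which separates the two cases. The total time is $n^{1+a-\varepsilon+o(1)}=O(H^{2-2\delta})$ for small $\delta$. This contradicts both (i) and (ii). \qed

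\begin{thebibliography}{99}
\small
\bibitem{AKR} P.~K. Andersen, J.~P. Klein and S.~Rosth{\o}j. Generalised linear models for correlated pseudo-observations, with applications to multi-state models. \emph{Biometrika}, 90:15--27, 2003.
\bibitem{GGS} F.~Graw, T.~A. Gerds and M.~Schumacher. On pseudo-values for regression analysis in competing risks models. \emph{Lifetime Data Analysis}, 15:241--255, 2009.
\bibitem{OPP} M.~Overgaard, E.~T. Parner and J.~Pedersen. Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. \emph{Annals of Statistics}, 45:1988--2015, 2017.
\bibitem{HAT} S.~Han, A.-C. Andrei and K.-W. Tsui. A semiparametric regression method for interval-censored data. \emph{Communications in Statistics -- Simulation and Computation}, 43, 2014.
\bibitem{Sab} C.~Sabath\'e et al. Regression analysis in an illness-death model with interval-censored data: a pseudo-value approach. \emph{Statistical Methods in Medical Research}, 29, 2020.
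\bibitem{Bou} O.~Bouaziz. Fast approximations of pseudo-observations in the context of right-censoring and interval-censoring. arXiv:2109.02959, 2021.
\bibitem{PAO} E.~T. Parner, P.~K. Andersen and M.~Overgaard. Regression models for censored time-to-event data using infinitesimal jack-knife pseudo-observations, with applications to left-truncation. \emph{Lifetime Data Analysis}, 29, 2023.
\bibitem{Gio} R.~Giordano, W.~Stephenson, R.~Liu, M.~I. Jordan and T.~Broderick. A Swiss army infinitesimal jackknife. \emph{AISTATS}, 2019. arXiv:1806.00550.
\bibitem{WKM} A.~Wilson, M.~Kasy and L.~Mackey. Approximate cross-validation: guarantees for model assessment and selection. \emph{AISTATS}, 2020. arXiv:2003.00617.
\bibitem{Tur} B.~W. Turnbull. The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{Journal of the Royal Statistical Society B}, 38:290--295, 1976.
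\bibitem{BIS} A.~Backurs, P.~Indyk and L.~Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. \emph{NeurIPS}, 2017.
\bibitem{MNSUW} C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru and D.~P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. \emph{ITCS}, 2018.
\bibitem{Wil} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348:357--365, 2005.
\bibitem{AHVW} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams and R.~Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. \emph{STOC}, 2016. arXiv:1511.06022.
\bibitem{Den} J.~B. Dennis. \emph{Mathematical Programming and Electrical Networks}. MIT Press and Wiley, 1959.
\bibitem{GSS} L.~M. Goldschlager, R.~A. Shaw and J.~Staples. The maximum flow problem is log space complete for P. \emph{Theoretical Computer Science}, 21:105--111, 1982.
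\bibitem{GG} R.~Gentleman and C.~J. Geyer. Maximum likelihood for interval censored data: consistency and computation. \emph{Biometrika}, 81:618--623, 1994.
\bibitem{OAI} OpenAI. The exponential time hypothesis is false. Preprint, October 2026.
\bibitem{FO} The fine-grained complexity of bounded-variable first-order queries revisited. arXiv:2612.20017, 2026.
\bibitem{VPF} V.~Vovk, I.~Petej and V.~Fedorova. Large-scale probabilistic predictors with and without guarantees of validity. \emph{NeurIPS}, 2015.
\bibitem{CKL} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022.
\bibitem{BCK} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. \emph{FOCS}, 2023. arXiv:2309.16629.
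\bibitem{Lin} B.~G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Annals of Statistics}, 11:86--94, 1983.
\bibitem{GW} P.~Groeneboom and J.~A. Wellner. \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.
\end{thebibliography}

\end{document}
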